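# On the look-ahead of recursive optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeugmann (1988) proved that fastest programs, modulo an operator reading one value ahead, can be finitely identified for a class that contains an $h$-speedable function for every recursive $h$. His theorem needs functions with large values and a complexity measure in which cost bounds output. Taking compression indices as fastest programs, we obtain a class of *predicates* in *every* Blum measure, with speed-ups by all operators of constant look-ahead. We also determine how far the optimizer's operator must read. If it reads up to $r(n)$, where $r$ is recursive and nondecreasing, then such a class exists in every measure if and only if $r(n)-n-\log_2 n\to\infty$. This is a case of a criterion for arbitrary recursive bounds on the values. For absolute compression indices we strengthen Zeugmann's theorem under his hypothesis on the measure. We also show that his conjecture on absolutely compressed predicates fails in measures that charge each program its index.

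## 1. Introduction

A recursive optimizer receives the graph of a function, or a program for it, and returns a program that is fastest up to a prescribed recursive operator. Alton [1] proved that optimizers do not exist in general. Zeugmann [13] showed that they do exist for some classes of arbitrarily complex functions. Surveys of the surrounding theory are given in [14, 15].

The central existence result of [13] is its Theorem 4.4. It assumes a measure in which every computation costs at least its output. It provides a class whose fastest programs can be identified modulo an operator that, at argument $n$, reads the competing complexity up to $n+1$. Yet for every recursive factor $h$ the class contains a function with an $h$-speed-up. The functions of this class record running times in their values, which a predicate cannot do. We know of no later strengthening of this theorem.

Here we remove the hypothesis on the measure, pass to predicates, and replace the factors $h$ by operators. The fastest programs are compression indices in the sense of Blum and Blum [3]. The absolute compression indices used in [13] cannot be kept under either of the first two changes, as Section 3 shows.

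For predicates a threshold appears. A look-ahead of $\log_2 n+\omega(1)$ suffices in every measure, and this is exactly what is needed to have, in every measure, speed-ups by all operators of constant look-ahead. Even for speed-ups by factors $h$, a look-ahead of $\log_2 n-\omega(1)$ fails in every optimal Gödel numbering. The logarithm has a simple source. At argument $n$ only the programs $0,\dots,n$ compete, and each binary value can refute half of the fast ones. Conversely, that many programs can store all binary strings of length about $\log_2 n$.

Speedable predicates go back to Blum [4], and operator speed-up to Meyer and Fischer [7]. Levin [5] and Schnorr and Stumpf [10] described the possible complexities of a recursive function. Those results allow finitely many exceptions, or constants, depending on the competing program. A compression index must meet its bound from the competitor's index onwards, and controlling this is our main task. We use the recursion-theoretic form of the speed-up construction due to Young [11], which is also used in [13]. We combine it with weighted voting, an idea from prediction due to Barzdin and Freivalds [2] (see also [6]).

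Section 2 fixes the terminology, and Section 3 records two limitations. Section 4 states the main theorems. The proofs are collected in Section 5.

## 2. Basic definitions and notations

We use the terminology of [8, 13]. The total recursive functions of one and two variables form the sets $R$ and $R^2$. A *predicate* is a function in $R$ with values in $\{0,1\}$. We write a.e. for "for all but finitely many arguments" and i.o. for "infinitely often". Logarithms are binary, with $\log 0=0$.

A *complexity measure* $(\varphi,\Phi)$ consists of an acceptable numbering $\varphi$ and partial recursive functions $\Phi_i$ such that $\Phi_i$ and $\varphi_i$ have the same domain and "$\Phi_i(x)\le t$" is decidable in $i,x,t$. It has *property* $(+)$ if $\Phi_i(x)\ge\varphi_i(x)$ whenever these are defined. We put
$$M_i(n)=\max\{\Phi_i(y)\mid y\le n\}.$$

The numbering $\varphi$ is *optimal* if for every numbering $\psi$ with a partial recursive universal function there are $\gamma\in R$ and a constant $c$ such that $\varphi_{\gamma(w)}=\psi_w$ and $\gamma(w)\le c(w+1)$ for all $w$. Such numberings exist [9]. A class belongs to NUM if it is contained in $\{\varphi_{g(i)}\mid i\in\mathbb N\}\subseteq R$ for some $g\in R$.

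All operators below are general recursive, and each is given by a machine. The value of $\mathcal O(g)$ at $n$ is written $\mathcal O(g,n)$. By $\Delta\mathcal O(g,n)$ we denote the least $z$ such that $g(0),\dots,g(z)$ are defined and the machine uses only these values to compute $\mathcal O(g,n)$. If there is no such $z$, it is $\infty$.

For $r\in R$, the set $\Omega_r$ consists of the operators with $\Delta\mathcal O(g,n)\le r(n)$ for all total $g$ and all $n$. We call $r(n)-n$ the *look-ahead*. An example is
$$\mathcal M_r(g,n)=\max\{g(y)\mid y\le r(n)\}.$$
A function $h\in R^2$ is identified with the operator $h(n,g(n))$, so $R^2\subseteq\Omega_{\rm id}$.

**Definition 2.1** ([3, 12, 13]). Let $\varphi_i=f\in R$.

(A) The program $i$ is *weakly $\mathcal O$-optimal* if, for all but finitely many programs $j$ of $f$, we have $\Phi_i(n)\le\mathcal O(\Phi_j,n)$ i.o.

(B) It is an *$\mathcal O$-compression index* if $\Phi_i(x)\le\mathcal O(\Phi_j,\max\{i,j,x\})$ for all programs $j$ of $f$ and all $x$.

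(C) It is an *absolute $\mathcal O$-compression index* if $\Phi_i(x)\le\mathcal O(\Phi_j,\max\{i,x\})$ for all $j,x$ such that $\varphi_j$ agrees with $f$ at all arguments up to $\Delta\mathcal O(\Phi_j,\max\{i,x\})$.

A function is *weakly $\mathcal O$-optimal* if it has a program as in (A), and *$\mathcal O$-speedable* otherwise. Thus $f$ is $\mathcal O$-speedable if each program $i$ of $f$ satisfies $\Phi_i(n)>\mathcal O(\Phi_j,n)$ a.e. for infinitely many programs $j$ of $f$.

**Definition 2.2** ([13]). A class $U\subseteq R$ belongs to $\mathcal O$-FINCOMP$(\varphi,\Phi)$ if there is an algorithm with the following behaviour on every $f\in U$. Given the successive initial segments of $f$, it outputs a sequence of numbers in which two consecutive terms eventually agree. From the first such agreement on, the sequence is constant and equal to an $\mathcal O$-compression index of $f$. Requiring an absolute $\mathcal O$-compression index instead defines $\mathcal O$-FINACOMP$(\varphi,\Phi)$.

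Such an algorithm also yields an optimizer whose input is an arbitrary program for $f$ [13, Theorem 4.1].

**Definition 2.3.** A class $U$ *escapes* a set $\Omega$ of operators if, for every $\mathcal O\in\Omega$, it contains an $\mathcal O$-speedable function.

In these terms, [13, Theorem 4.4] says that under $(+)$ some class in $\mathcal M_{{\rm id}+1}$-FINACOMP$(\varphi,\Phi)$ escapes $R^2$.

The following conventions apply throughout.

* The function $r\in R$ is nondecreasing. It limits the operator of the optimizer.
* The function $\rho\in R$ is a *shift*, that is, $\rho(n)-n$ is nonnegative and nondecreasing. It limits the operators to be escaped. A shift is *proper* if $\rho(0)>0$. Its $k$th iterate is $\rho^k$.
* The function $b\in R$ satisfies $b(x)\ge2$ for all $x$, and $R_b=\{f\in R\mid f(x)<b(x)\text{ for all }x\}$.

Finally, with empty products equal to 1, we set
$$C_k(n)=\prod_{\rho^k(n)<y\le r(n)}b(y).$$
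This is the number of possible restrictions of a function in $R_b$ to the interval $(\rho^k(n),r(n)]$.

## 3. Basic results

The first theorem explains why arbitrary measures and bounded values call for ordinary compression indices. For predicates, its second part is essentially [13, Theorem 4.5].

**Theorem 3.1.** (1) *There is a complexity measure in which, for every operator $\mathcal O$, there is a $t\in R$ such that every absolute $\mathcal O$-compression index $i$ satisfies $\Phi_i(x)\le t(x)$ a.e.*

(2) *In every complexity measure, for every $\mathcal O\in\Omega_r$, there is such a $t$ for the absolute $\mathcal O$-compression indices of functions in $R_b$.*

A program with $\Phi_i\le t$ a.e. is weakly $h$-optimal for $h(n,v)=t(n)$. Hence [13, Theorem 4.4] becomes false if one merely deletes $(+)$, or merely asks for predicates.

The second limitation holds for all functions and both kinds of indices.

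**Theorem 3.2.** *Suppose that $r(n)\le\rho^k(n)$ i.o. for some $k$. In every complexity measure, for each $\mathcal O^*\in\Omega_r$ there is an $\mathcal O\in\Omega_\rho$ such that every function with an ordinary or absolute $\mathcal O^*$-compression index is weakly $\mathcal O$-optimal.*

## 4. Main results

We begin with existence. The operator of the optimizer is a plain maximum and does not depend on the measure.

**Theorem 4.1.** *For every complexity measure $(\varphi,\Phi)$ and all $b,r$ there is a class $U\subseteq R_b$ in $\mathcal M_r$-FINCOMP$(\varphi,\Phi)$ that escapes $\Omega_\rho$ for every shift $\rho$ satisfying*
$$\lim_{n\to\infty}C_k(n)/n=\infty\quad\text{for every }k. \tag{S}$$

For example, take $r={\rm id}+1$ and $\rho={\rm id}$. Then look-ahead one suffices to escape $\Omega_{\rm id}$ in every measure, with values below any recursive $b\ge2$ such that $b(x)/x\to\infty$.

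The next theorem is the converse. Its obstruction concerns the existence of compression indices, so it applies to every method of finding them.

**Theorem 4.2.** *Fix $b,r,\rho$ and $k$. Consider the following statement about a complexity measure.*

(N) *For each $\mathcal O^*\in\Omega_r$ there is an $\mathcal O\in\Omega_\rho$ such that every $f\in R_b$ with an $\mathcal O^*$-compression index is weakly $\mathcal O$-optimal. If $\rho={\rm id}$, then $\mathcal O$ can be chosen in $R^2$.*

(1) *If $n-C_k(n)$ is unbounded above, there is an acceptable numbering $\varphi$ such that* (N) *holds in every measure $(\varphi,\Phi)$.*

(2) *If $\liminf_n C_k(n)/n=0$, then* (N) *holds in every measure whose numbering is optimal.*

For proper shifts the two theorems match.

**Theorem 4.3.** *Let $\rho$ be a proper shift. The following are equivalent.*

(1) *For every $k$, we have $C_k(n)\ge n$ a.e.*

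(2) *In every complexity measure there are $U\subseteq R_b$ and $\mathcal O^*\in\Omega_r$ such that $U\in\mathcal O^*$-FINCOMP$(\varphi,\Phi)$ and $U$ escapes $\Omega_\rho$.*

*If $\rho(n)-n\to\infty$, they are also equivalent to the existence of such $U$ and $\mathcal O^*$ in at least one measure with an optimal numbering.*

For predicates we obtain the threshold announced in the introduction.

**Corollary 4.4.** *Put $d(n)=r(n)-n$.*

(1) *If $d(n)-\log n\to\infty$, then in every measure some class of predicates in $\mathcal M_r$-FINCOMP$(\varphi,\Phi)$ escapes $\Omega_{{\rm id}+c}$ for all $c\in\mathbb N$, and hence escapes $R^2$.*

(2) *Otherwise there is a measure in which no class of predicates in $\mathcal O^*$-FINCOMP$(\varphi,\Phi)$, for any $\mathcal O^*\in\Omega_r$, escapes $\Omega_{{\rm id}+1}$.*

(3) *If $d(n)-\log n$ is unbounded below, then in a measure with an optimal numbering no such class escapes even $R^2$. For $d(n)=\lfloor\log n\rfloor$, the same conclusion holds in some measure.*

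We return to absolute compression indices. Under $(+)$, and with no bound on the values, there is again an exact criterion.

**Theorem 4.5.** *Let $(\varphi,\Phi)$ have property $(+)$, and let $\rho$ be any shift. There are $\mathcal O^*\in\Omega_r$ and a class in $\mathcal O^*$-FINACOMP$(\varphi,\Phi)$ escaping $\Omega_\rho$ if and only if, for every $k$, we have $r(n)>\rho^k(n)$ a.e. In that case one can take $\mathcal O^*=\mathcal M_r$.*

The case $\rho={\rm id}$, $r={\rm id}+1$ is [13, Theorem 4.4] with $R^2$ enlarged to $\Omega_{\rm id}$. It also contains [13, Theorem 4.3], since an absolute $\mathcal O$-compression index is weakly $\mathcal O$-optimal.

By [13, Theorem 4.5], a class of predicates whose absolute $\mathcal O$-compression indices can be synthesized, with $\mathcal O\in\Omega_r$, lies in NUM and has an optimizer modulo some $h\in R^2$. Zeugmann conjectured that this extends to all general recursive operators. Both conclusions can fail for such operators.

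**Theorem 4.6.** *Suppose that $\Phi_j(0)\ge j$ whenever $\Phi_j(0)$ is defined. Then there are a general recursive operator $\mathcal O^*$ and a class $U\in\mathcal O^*$-FINACOMP$(\varphi,\Phi)$ of predicates such that $U$ escapes $R^2$ and $U\notin{\rm NUM}$.*

*In the measure of Theorem 3.1(1), no general recursive operator gives absolute compression indices to all members of this class.*

Any measure acquires the assumed property when $\Phi_j(x)$ is replaced by $\Phi_j(x)+j$. The last assertion shows that the measure invariance of [13, Theorem 3.4] does not extend to absolute compression, a point left open there.

One case remains unsettled. For escaping $R^2$ alone, we do not know whether a look-ahead of $\lfloor\log n\rfloor+c$, with a large constant $c$, suffices for predicates in every measure.

## 5. Proofs

**Proof of Theorem 3.1.** Start with any measure. By padding, there is a recursive function $q$ with recursive range such that, for every finite sequence $\alpha$, the program $q(\alpha)$ computes $\alpha0^\infty$.

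(1) Redefine $\Phi_j$ to be identically zero for $j$ in the range of $q$. The result is a complexity measure. Let $i$ be an absolute $\mathcal O$-compression index of $f$, and let $x\ge i$. Apply Definition 2.1(C) to $j=q(\alpha)$, where $\alpha$ lists the values of $f$ up to $\Delta\mathcal O(0^\infty,x)$. This gives $\Phi_i(x)\le\mathcal O(0^\infty,x)$.

(2) Let $t(x)$ be the maximum of $\mathcal O(\Phi_{q(\alpha)},x)$ over the finitely many sequences $\alpha$ of length $r(x)+1$ with $\alpha(y)<b(y)$ for all $y\le r(x)$. One of them is an initial segment of $f$. Hence $\Phi_i(x)\le t(x)$ for $x\ge i$. □

The other negative results rest on two lemmas. Call $H\in R^2$ *monotone* if it is nondecreasing in both arguments and $H(n,v)\ge v$ for all $n,v$.

**Lemma 5.1.** *For each $\mathcal O^*\in\Omega_r$ there is a monotone $G$ such that, whenever $i$ is an ordinary or absolute $\mathcal O^*$-compression index of $f$ and $\varphi_j=f$,*
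$$M_i(n)\le G(n,M_j(r(n)))\quad\text{for all }n\ge\max\{i,j\}. \tag{1}$$

**Proof.** Let $G(n,v)$ be the maximum of $v$ and all values $\mathcal O^*(g,m)$, where $m\le n$, $g(y)\le v$ for $y\le r(n)$, and $g(y)=0$ for $y>r(n)$. This function is recursive and monotone. For $x\le n$, the definition of either kind of index gives $\Phi_i(x)\le\mathcal O^*(\Phi_j,m)$ for some $m\le n$. The latter value depends only on $\Phi_j$ up to $r(m)\le r(n)$. □

**Lemma 5.2.** *Let $H$ be monotone, let $k\in\mathbb N$, and define $\mathcal O\in\Omega_\rho$ by $\mathcal O(g,x)=H(x,\mathcal M_\rho(g,x))$. Suppose that $f\in R$ has a program $i$ such that every program $e$ of $f$ satisfies*
$$M_i(n)\le H(n,M_e(\rho^k(n)))\quad\text{i.o.} \tag{2}$$
*Then $f$ is weakly $\mathcal O$-optimal.*

**Proof.** Otherwise $f$ has programs $e_0=i,e_1,\dots,e_{k+1}$ such that, for $l\le k$,
$$\Phi_{e_l}(x)>H(x,M_{e_{l+1}}(\rho(x)))\quad\text{a.e.}$$
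In particular, $M_{e_{l+1}}(\rho(x))\le M_{e_l}(x)$ a.e. Therefore, for almost all $n$,
$$M_{e_{k+1}}(\rho^k(n))\le M_{e_{k+1}}(\rho^{k+1}(n))\le M_{e_1}(\rho(n)).$$
The case $l=0$ now gives $\Phi_i(n)>H(n,M_{e_{k+1}}(\rho^k(n)))$ a.e., contrary to (2). □

**Proof of Theorem 3.2.** At the infinitely many $n$ with $r(n)\le\rho^k(n)$, inequality (1) yields (2) with $H=G$. Apply Lemma 5.2. □

For the construction we need condition (S) in a stronger form.

**Lemma 5.3.** *If* (S) *holds, then $r(n)>n$ a.e., and $C_k(n)/r(n)\to\infty$ for every $k$.*

**Proof.** Fix $k$, let $n\ge1$ be large, and put $a=\rho^k(n)$ and $a'=\rho^{2k}(n)$. Since $C_{2k}(n)>1$, we have $r(n)>a'\ge n$. The function $\rho^k(x)-x$ is nondecreasing, so $a'-a\ge a-n$. Hence
$$C_k(n)\ge2^{a-n}C_{2k}(n)\ge\frac an\,C_{2k}(n).$$
If $r(n)\le2a$, then $C_k(n)/r(n)\ge C_{2k}(n)/(2n)$. If $r(n)>2a$, then $C_k(n)/r(n)\ge2^{r(n)/2}/r(n)$. Both bounds tend to infinity. □

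**Proof of Theorem 4.1.** Let $U$ consist of the functions $\varphi_i\in R_b$ whose sequence of values begins with $1^i0$ and for which the following holds.

(W) *If $m\ge\max\{i,j\}$ and $\varphi_j(y)=\varphi_i(y)$ for all $y\le r(m)$, then $M_i(m)\le M_j(r(m))$.*

Taking $m=\max\{i,j,x\}$ in (W) shows that $i$ is an $\mathcal M_r$-compression index. On input $f(0),\dots,f(n)$, output the position of the first zero, or $n$ if there is none. On a function beginning with $1^i0$, the outputs are $0,1,\dots,i,i,\dots$. Thus $U\in\mathcal M_r$-FINCOMP$(\varphi,\Phi)$.

Now fix a shift $\rho$ satisfying (S) and an operator $\mathcal O\in\Omega_\rho$. We construct an $\mathcal O$-speedable member of $U$.

*Auxiliary functions.* By Lemma 5.3 there is an $m_0$ such that $C_0(m)>r(m)>m$ for all $m\ge m_0$. For these $m$, let $\kappa(m)$ be the largest $k\le m$ with
$$C_k(m)>2^k r(m). \tag{3}$$
The same lemma gives $\kappa(m)\to\infty$. Define
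$$\begin{aligned}
\lambda(x)&=\min\bigl(\{x\}\cup\{\kappa(m)\mid m_0\le m<x\le r(m)\}\bigr),\\
\ell(j,x)&=\min\{j,\lambda(x)\},\\
a_k(x)&=\min\{m\mid x\le\rho^k(m)\}.
\end{aligned}$$
These functions are recursive. We have $a_k(x)\le x$, and $a_k(x)\to\infty$ for fixed $k$. Also $\lambda(x)\to\infty$, because only finitely many $m$ have $\kappa(m)$ below a given bound, and each of them affects only finitely many $x$.

*The voting procedure.* The procedure takes a number $i$ and thresholds $\eta(j,x)\in\mathbb N\cup\{-1\}$, given for $j\le x$. It produces a function $f$ whose values at $0,\dots,i$ are $1^i0$. Every program $j$ starts with weight $w_j=1$. Stage $x$, for $x=i+1,i+2,\dots$, runs as follows.

1. A program $j$ *votes* if $j<x$, $w_j>0$ and $\Phi_j(x)\le\eta(j,x)$. Its vote is $\varphi_j(x)$.
2. The stage is *special* if some $j<\lambda(x)$ votes. Let $A_x=\{0,\dots,b(x)-1\}$, except that at a special stage the vote of the least voter is removed from this set.
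3. Let $f(x)$ be the least element of $A_x$ among those receiving the smallest total weight of votes.
4. Multiply by $|A_x|$ the weight of each program that voted for $f(x)$. *Cancel* all other voters by setting their weights to zero. The remaining weights do not change.

Note that $|A_x|\ge b(x)-1\ge b(x)/2$. The value $f(x)$ is computed effectively from $i$ and the thresholds $\eta(j,y)$ with $j\le y\le x$.

**Claim 1.** *For any everywhere defined thresholds, $\sum_{j<x}w_j\le x$ after stage $x$, and every program votes only finitely often.*

The voters for $f(x)$ carry at most the fraction $1/|A_x|$ of the weight of all voters. So a stage does not increase the sum. Initially the sum is $i+1$, and each subsequent stage admits one new program of weight 1. This proves the bound.

Every special stage cancels its least voter, and a cancelled program never votes again. For large $x$ we have $j<\lambda(x)$. From then on, each vote by $j$ causes the cancellation of some $j'\le j$, which can happen at most $j+1$ times. This proves Claim 1.

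*The thresholds.* A *table* $\sigma$ of length $|\sigma|$ assigns an element of $\mathbb N\cup\{-1\}$ to each pair $(j,x)$ with $j\le x<|\sigma|$. Identify tables with natural numbers by an effective bijection, and write $\varnothing$ for the empty table. By the s-m-n theorem and padding, there is an injective recursive function $u$, with all values at least $m_0$, such that
$$\varphi_{u(e,k,\sigma)}(x)=\varphi_e(\langle k,\sigma,x\rangle).$$
For a given $e$, abbreviate $u(e,k,\sigma)$ to $[k,\sigma]$ and put $i=[0,\varnothing]$.

Set $T(m,k)=0$ for $k>m$. For $k\le m$, set
$$T(m,k)=\max\Bigl(\{\Phi_i(y)\mid y<m\}\cup\{\mathcal O(\Phi_{[k+1,\sigma]},x)\mid\sigma\le m,\ x\le\rho^k(m)\}\Bigr). \tag{4}$$
Here $\mathcal O(g,x)$ is evaluated once $g(0),\dots,g(\rho(x))$ have converged. For $j\le x$, put
$$\theta(j,x)=T(a_\ell(x),\ell),\qquad\text{where }\ell=\ell(j,x),$$
and
$$\theta_{k,\sigma}(j,x)=\begin{cases}\sigma(j,x)&\text{if }x<|\sigma|,\\-1&\text{if }x\ge|\sigma|\text{ and }\ell(j,x)<k,\\\theta(j,x)&\text{otherwise.}\end{cases}$$

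All these functions are partial recursive, uniformly in $e$. By the Recursion Theorem, fix $e$ so that each $\varphi_{[k,\sigma]}$ is the output of the voting procedure on $i$ and $\theta_{k,\sigma}$.

**Claim 2.** *All values $T(m,k)$ are defined.*

We use induction on $m$ and, for fixed $m$, downward induction on $k$. The values with $k>m$ are defined outright. Let $k\le m$, and assume that $T(m',k')$ is defined whenever $m'<m$, or $m'=m$ and $k'>k$.

For $y<m$, the procedure for $\varphi_i(y)$ calls only values $T(m',k')$ with $m'\le y<m$. So the first set in (4) is defined.

For the second set, it suffices that $\varphi_{[k+1,\sigma]}(y)$ be defined for $y\le\rho^{k+1}(m)$. Its procedure calls only values $T(a_\ell(y'),\ell)$ with $y'\le y$ and $\ell\ge k+1$. Since $y'\le\rho^\ell(m)$, we have $a_\ell(y')\le m$. The induction hypothesis applies, and Claim 2 follows.

Thus every $\varphi_{[k,\sigma]}$ is total. Put $f=\varphi_i$. It belongs to $R_b$, begins with $1^i0$, and is produced with the thresholds $\theta_{0,\varnothing}=\theta$. From now on, votes and weights refer to this run unless stated otherwise.

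**Claim 3.** *Let $m\ge i$, $k=\kappa(m)$ and $I=(\rho^k(m),r(m)]$. Then $I$ is nonempty. For $x\in I$ and $j\le x$, we have $\lambda(x)\le k$ and $\theta(j,x)\ge M_i(m)$.*

We have $m\ge m_0$, and (3) shows that $I$ is nonempty. If $x\in I$, then $m<x\le r(m)$, so $\lambda(x)\le k$. Hence $\ell=\ell(j,x)\le k\le m$. From $\rho^\ell(m)\le\rho^k(m)<x$ we obtain $a_\ell(x)>m\ge\ell$. The first set in (4) now gives $T(a_\ell(x),\ell)\ge M_i(m)$, proving Claim 3.

**Claim 4.** *The program $i$ satisfies* (W), *so $f\in U$.*

Let $m\ge\max\{i,j\}$, let $\varphi_j$ agree with $f$ up to $r(m)$, and suppose that $M_j(r(m))<M_i(m)$. Take $k$ and $I$ as in Claim 3. A program is cancelled only at an argument where it differs from $f$. So $j$ is still uncancelled after stage $r(m)$, and by Claim 3 it votes at every stage in $I$.

Each special stage in $I$ cancels a different program below $k$. Thus at most $k$ stages in $I$ are special. After stage $r(m)$ we therefore have, by (3),
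$$w_j\ge\prod_{x\in I}|A_x|\ge2^{-k}C_k(m)>r(m).$$
This contradicts Claim 1 and proves Claim 4.

**Claim 5.** *The function $f$ is $\mathcal O$-speedable.*

Let $\varphi_j=f$. By Claim 1, choose $x_0>i$ such that, for all $x\ge x_0$, we have $\lambda(x)>j$ and no $j'\le j$ votes at stage $x$. Let $\sigma$ be any table of length at least $x_0$ that agrees with $\theta$.

The thresholds $\theta_{j+1,\sigma}$ differ from $\theta$ only at pairs $(j',x)$ with $j'\le j$ and $x\ge|\sigma|$, where they equal $-1$. They thus forbid only votes that are not cast in the original run. By induction on the stages, the two runs have the same voters, values and weights. Hence $\varphi_{[j+1,\sigma]}=f$.

The program $j$ is never cancelled, yet it does not vote at any stage $x\ge x_0$. For these $x$ we have $j<x$ and $\ell(j,x)=j$, so
$$\Phi_j(x)>\theta(j,x)=T(a_j(x),j).$$
For almost all $x$, the number $m=a_j(x)$ is at least $j$ and at least $\sigma$. Since $x\le\rho^j(m)$, the second set in (4) gives
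$$\Phi_j(x)>\mathcal O(\Phi_{[j+1,\sigma]},x)\quad\text{a.e.}$$
There are infinitely many choices of $\sigma$, and they give distinct programs because $u$ is injective. This proves Claim 5 and the theorem. □

**Proof of Theorem 4.2.** Put $I_n=(\rho^k(n),r(n)]$. A *patch at $n$* is a function $\tau$ on $I_n$ with $\tau(y)<b(y)$ for all $y\in I_n$. There are $C_k(n)$ patches at $n$. Let $\varphi_e[n,\tau]$ be the partial function equal to $\tau$ on $I_n$ and to $\varphi_e$ elsewhere.

Call $\varphi$ *crowded* if there is a recursive function $p$ such that

* $\varphi_{p(e,n,\tau)}=\varphi_e[n,\tau]$ for all $e$, $n$ and all patches $\tau$ at $n$;
* for every $e$ there are infinitely many $n$ such that $p(e,n,\tau)\le n$ for all patches $\tau$ at $n$.

The theorem follows from three claims.

**Claim 1.** *If $\varphi$ is crowded, then* (N) *holds in every measure $(\varphi,\Phi)$.*

Let $B(n,v)$ be the maximum of $v$ and all numbers $\Phi_{p(e,n',\tau)}(y)$ for which $e,n'\le n$, $\tau$ is a patch at $n'$, $y\le r(n')$, and
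$$y\in I_{n'}\quad\text{or}\quad\Phi_e(y)\le v.$$
These conditions are decidable and select finitely many convergent computations. So $B$ is recursive and monotone. Given $\mathcal O^*\in\Omega_r$, take $G$ from Lemma 5.1 and put $H(n,v)=G(n,B(n,v))$. Then $H$ is monotone and $H\ge G$.

Let $i$ be an $\mathcal O^*$-compression index of $f\in R_b$, and let $\varphi_e=f$. Take any of the infinitely many $n\ge\max\{i,e\}$ provided by crowdedness, and let $\tau$ be the restriction of $f$ to $I_n$. Then $j=p(e,n,\tau)\le n$ is a program of $f$. Every $y\le r(n)$ either lies in $I_n$ or is at most $\rho^k(n)$. Hence
$$M_j(r(n))\le B(n,M_e(\rho^k(n))).$$
Together with (1), this gives (2). Lemma 5.2 supplies the required operator, which does not depend on $f$.

Now let $\rho={\rm id}$, and put $h(y,v)=H(y+r(y),y+v)$. We show that $i$ is weakly $h$-optimal. Suppose that some program $e$ of $f$ satisfies
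$$\Phi_i(y)>h(y,\Phi_e(y))\quad\text{a.e.} \tag{5}$$
If $\Phi_e$ is bounded, then (1) gives $\Phi_i(y)\le G(y,y)$ a.e., contrary to (5). So $\Phi_e$ is unbounded.

For each $n$ at which the inequality in (2) holds, choose $y\le n$ with $\Phi_e(y)=M_e(n)$, and call this value $v$. Then $y$ tends to infinity with $n$, so we may assume $y\ge\max\{i,e\}$.

* If $r(y)\le n$, then (1) gives $\Phi_i(y)\le G(y,v)\le h(y,v)$.
* If $r(y)>n$, then (2) gives $\Phi_i(y)\le H(n,v)\le h(y,v)$.

For large $n$, both cases contradict (5). This proves Claim 1.

**Claim 2.** *If $n-C_k(n)$ is unbounded above, then some acceptable numbering is crowded.*

Put $n_{-1}=0$ and choose effectively $n_0<n_1<\cdots$ with $n_t-C_k(n_t)>n_{t-1}$. The intervals $J_t=(n_t-C_k(n_t),n_t]$ are disjoint. The complement of their union is recursive, and it is infinite because it contains every $n_t+1$.

Let $\psi$ be an acceptable numbering, and let $e_0,e_1,\dots$ be a recursive sequence in which every number occurs infinitely often. Define $\varphi$ by assigning the $C_k(n_t)$ functions $\psi_{e_t}[n_t,\tau]$ to the indices in $J_t$, and $\psi_z$ to the $z$th index outside all $J_t$. This numbering has a partial recursive universal function, and $\psi$ translates into it. So it is acceptable. Choose $\alpha\in R$ with $\varphi_e=\psi_{\alpha(e)}$ for all $e$.

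If $n=n_t$ and $e_t=\alpha(e)$, let $p(e,n,\tau)$ be the index in $J_t$ assigned to $\tau$. In all other cases use the s-m-n theorem. For every $e$, the first case occurs for infinitely many $n$ and gives indices at most $n$. This proves Claim 2.

**Claim 3.** *If $\liminf_n C_k(n)/n=0$, then every optimal numbering $\varphi$ is crowded.*

Choose effectively $n_0<n_1<\cdots$ such that
$$D_t:=C_k(n_0)+\cdots+C_k(n_t)\le\frac{n_t}{t+1}.$$
List the pairs $(t,\tau)$, where $\tau$ is a patch at $n_t$, in order of $t$. Those with first component $t$ receive numbers $z<D_t$. If $(t,\tau)$ has number $z$, put
$$\psi_{2^e(2z+1)-1}=\varphi_e[n_t,\tau].$$
Optimality gives a translation $\gamma$ of $\psi$ into $\varphi$ with $\gamma(w)\le c(w+1)$. Set $p(e,n_t,\tau)=\gamma(2^e(2z+1)-1)$, and use the s-m-n theorem for all other $n$. Then
$$p(e,n_t,\tau)\le c\,2^{e+1}D_t\le n_t$$
whenever $t+1\ge c\,2^{e+1}$. This proves Claim 3 and the theorem. □

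**Proof of Theorem 4.3.** Since $\rho^{k+1}(n)-\rho^k(n)\ge\rho(n)-n\ge1$,
$$C_{k+1}(n)>1\quad\text{implies}\quad C_k(n)\ge2^{\rho(n)-n}C_{k+1}(n)\ge2C_{k+1}(n). \tag{6}$$

If assertion (1) holds, then for all $k,l$ we obtain $C_k(n)\ge2^lC_{k+l}(n)\ge2^ln$ a.e. This is (S), so Theorem 4.1 gives assertion (2). In particular, it gives the required class in measures with an optimal numbering.

If assertion (1) fails, then $C_k(n)<n$ i.o. for some $k$. By (6),
$$C_{k+1}(n)\le\max\{1,\,2^{n-\rho(n)}n\}\quad\text{i.o.}$$
Thus $n-C_{k+1}(n)$ is unbounded above, and Theorem 4.2(1) refutes assertion (2). If moreover $\rho(n)-n\to\infty$, then $\liminf_n C_{k+1}(n)/n=0$. Theorem 4.2(2) then excludes every measure with an optimal numbering. □

**Proof of Corollary 4.4.** For $b=2$ and $\rho={\rm id}+c$ we have $C_k(n)=2^{\max\{0,\,d(n)-kc\}}$.

In case (1), condition (S) holds for every $c$, and Theorem 4.1 applies. In case (2), take $c=1$. For some $k$ we have $C_k(n)<n$ i.o., and Theorem 4.3 applies. For (3), take $c=k=0$. The first assertion follows from Theorem 4.2(2). The second follows from Theorem 4.2(1), because $n-2^{\lfloor\log n\rfloor}$ is unbounded above. □

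**Proof of Theorem 4.5.** Necessity is Theorem 3.2.

For sufficiency we store running times in the values, as in [13]. Let $U'$ consist of the total functions $\varphi_i$ that begin with $1^i0$ and satisfy $M_i(m)\le\varphi_i(r(m))$ for all $m\ge i$. For such an $i$, let $m=\max\{i,x\}$, and let $\varphi_j$ agree with $\varphi_i$ up to $r(m)$. By $(+)$,
$$\Phi_i(x)\le\varphi_j(r(m))\le\Phi_j(r(m))\le\mathcal M_r(\Phi_j,m).$$
So $i$ is an absolute $\mathcal M_r$-compression index. The algorithm that locates the first zero shows that $U'\in\mathcal M_r$-FINACOMP$(\varphi,\Phi)$.

Take $b(x)=(x+2)^2$. The hypothesis gives $C_k(n)\ge n^2$ a.e. for each $k$, so (S) holds. Given $\mathcal O\in\Omega_\rho$, repeat the construction in the proof of Theorem 4.1 with one change. In step 2 of the voting procedure, start from the set
$$\{s,\dots,s+b(x)-1\},\qquad s=\max\{0,\eta(x,x)\}.$$

The proofs of Claims 1–3 there are unaffected. In Claim 5 there, the altered pairs $(j',x)$ satisfy $j'\le j<x$. The two runs therefore have the same diagonal thresholds, and that proof is unaffected too. So the resulting function $f=\varphi_i$ is $\mathcal O$-speedable. By Claim 3,
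$$f(r(m))\ge\theta(r(m),r(m))\ge M_i(m)\quad\text{for all }m\ge i.$$
Hence $f\in U'$. □

**Proof of Theorem 4.6.** Let $U$ be the class in the proof of Theorem 4.1 for $b=2$ and $r(n)=2n$. Condition (S) holds for $\rho={\rm id}$, so $U$ escapes $R^2$. Define the general recursive operator
$$\mathcal O^*(g,n)=\max\{g(y)\mid y\le2\max\{n,g(0)\}\}.$$

Let $f\in U$ begin with $1^i0$, and suppose that $\varphi_j$ agrees with $f$ up to $\Delta\mathcal O^*(\Phi_j,\max\{i,x\})$. Then $\Phi_j(0)$ is defined. The number $m=\max\{i,x,\Phi_j(0)\}$ is at least $j$, and the agreement extends up to $2m$. By (W),
$$\Phi_i(x)\le M_j(2m)=\mathcal O^*(\Phi_j,\max\{i,x\}).$$
Thus $i$ is an absolute $\mathcal O^*$-compression index of $f$, and $U\in\mathcal O^*$-FINACOMP$(\varphi,\Phi)$.

Suppose that $U\subseteq\{\varphi_{g(e)}\mid e\in\mathbb N\}\subseteq R$ with $g\in R$. Then every $g(e)$ is weakly $h$-optimal for $h(n,v)=\max_{e\le n}\Phi_{g(e)}(n)$. This is impossible because $U$ escapes $R^2$. Hence $U\notin{\rm NUM}$.

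Finally, let $(\varphi',\Phi')$ be the measure of Theorem 3.1(1), and suppose that one operator gave absolute compression indices to all members of $U$ in this measure. For some $t\in R$, each member would have a program $e$ with $\Phi'_e\le t$ a.e. Then $U$ would be contained in the effectively enumerated family of total functions
$$x\mapsto\begin{cases}\varphi'_e(x)&\text{if }\Phi'_e(x)\le\max\{c,t(x)\},\\0&\text{otherwise,}\end{cases}\qquad e,c\in\mathbb N.$$
This contradicts $U\notin{\rm NUM}$. □
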